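\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Be}{\mathrm B}
\DeclareMathOperator{\dist}{dist}

\title[The Optimal Error in Broadcasting on Random Trees]
{Broadcasting on Random Trees: Lower Bounds and the Order of the Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A colour is passed from the root of a growing tree along its edges, each of which reverses it with probability $q$. It has to be recovered from the coloured tree with the root hidden. Kardas, Shneer and Wachtel proved that on unified recursive trees, a family with two parameters $\alpha$ and $\beta$, the limiting error of the majority rule is $O(q)$. We determine the smallest error that any estimator can achieve, for all admissible parameters except those producing a star. Our upper and lower bounds match up to factors depending only on $(\alpha,\beta)$, uniformly in $q\in[0,1]$ and in the number $n\ge4$ of vertices. If $\alpha>0$ or $\alpha=\beta$, the order $q$ cannot be improved. In all other cases it can be improved by an explicit power of $n$, with an explicit logarithmic correction, and no further. For Hoppe trees with root weight $w$ the exponent is $\min\{w,(1-\sqrt w)^2\}$. For $D$-ary increasing trees, which include binary search trees, we find the exact asymptotics of the optimal error.
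\end{abstract}

\maketitle

\section{Introduction}

A tree grows one vertex at a time, and each new vertex copies the colour of its parent, making a mistake with probability $q$. An observer is shown the final tree with its colours, but not the order of arrival, and has to name the colour of the first vertex. We ask how small the observer's error can be made.

We work with the family of trees introduced in \cite{KSW}.

\begin{defn}[Unified recursive tree]
The tree $T_1$ consists of the root $1$. In $T_n$, give the root the weight $\alpha\deg^+(1)+1$ and every other vertex $v$ the weight $\alpha\deg^+(v)+\beta+1$, where $\deg^+$ counts children. To obtain $T_{n+1}$, join the vertex $n+1$ to a parent chosen with probability proportional to its weight.
\end{defn}

Throughout the paper, a pair $(\alpha,\beta)$ is called \emph{admissible} if either $\alpha\ge0$ and $\beta>-1$, or
\[
\alpha=-\frac1{D_1},\qquad \beta=\frac{D_2}{D_1}-1\qquad\text{with integers }D_1\ge1,\ D_2\ge2.
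\]
In the second case the root has at most $D_1$ children and the other vertices have at most $D_2$. The only further pairs allowed in \cite{KSW} are those with $\alpha>0$ and $\beta=-1$. They produce a star, whose root is visible once $n\ge3$.

The choice $\alpha=\beta$ gives the shape exchangeable trees of \cite{CX}. The choice $\alpha=0$ gives the Hoppe tree \cite{LN} with root weight $1/(\beta+1)$. The choice $D_1=D_2=D$ gives the $D$-ary increasing tree, which for $D=2$ has the shape of a random binary search tree.

\begin{defn}[Broadcasting process]
The colour $B_1$ of the root is uniform on $\{-1,1\}$. Every other vertex $v$ receives a colour $B_v$ which differs from that of its parent with probability $q\in[0,1]$. These reversals are independent of each other, of $B_1$ and of the tree.
\end{defn}

\begin{defn}[Optimal error]
The observer sees the coloured tree, unrooted and relabelled by a uniform random permutation. Let $R^*(n,q)$ be the minimum of $\PP(\widehat B\ne B_1)$ over all estimators $\widehat B$ based on this observation; they may depend on $\alpha$, $\beta$ and $q$. Let $R_{\rm maj}(n,q)$ be the error of the majority rule, which returns the more frequent colour and breaks ties by a fair coin.
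\end{defn}

The problem is due to Addario-Berry, Devroye, Lugosi and Velona \cite{ADLV}. For $\alpha=\beta=0$ they showed that $q/2\le\limsup_nR^*(n,q)\le q$, and they extended most of their results to linear preferential attachment. Their lower bound uses the fact that the first two vertices of a uniform recursive tree cannot be told apart. Althaus, Hartung and Steiner \cite{AHS} bounded the limiting error of the majority rule by $O(\sqrt q)$ when $\beta\in\{0,\alpha\}$, and pointed out that the root is easier to distinguish when $\beta=0\ne\alpha$. Kardas, Shneer and Wachtel \cite{KSW} then proved that
\begin{equation}\label{eq:KSW}
\limsup_{n\to\infty}R_{\rm maj}(n,q)\le C_{\alpha,\beta}\,q
\end{equation}
for the whole family.

The related problem of locating the root has mostly been studied through centrality measures and confidence sets \cite{SZ,BDL,KL,CX}. Fuchs and Yu \cite{FY} computed the limiting success probability of the rumour centre in increasing trees, including $D$-ary ones. Brandenberger, Devroye and Goh \cite{BDG} observed, for Galton--Watson trees, that a degree which only the root can have gives it away. The same happens here when $D_1>D_2+1$. We know of no earlier result on the rate of decay of the optimal error, for the root or for its colour, in these growing trees.

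Our aim is to find out how far \eqref{eq:KSW} can be improved when any estimator is allowed. Put
\[
w=\frac1{\alpha+\beta+1},\qquad
\delta=\begin{cases}0,&\alpha>0,\\ (\sqrt{\beta+1}-1)^2,&\alpha=0,\\ |\beta-\alpha|,&\alpha<0,\end{cases}
\]
and
\[
r_n=n^{-w\min\{\delta,1\}}\ell_n,\qquad
\ell_n=\begin{cases}(\log n)^{-1/2},&\alpha=0\text{ and }0<\delta<1,\\ \log n,&\delta=1,\\ 1,&\text{otherwise}.\end{cases}
\]
Let $\hat v$ be a vertex which is most likely to be the root given the uncoloured observed tree. It depends on $(\alpha,\beta)$ but not on $q$. Our main result is the following.

\begin{theo}\label{thm:main}
For every admissible pair $(\alpha,\beta)$ there are constants $c,C>0$ such that, for all $n\ge4$ and all $q\in[0,1]$,
\[
c\,q\,r_n\le R^*(n,q)\le\PP(B_{\hat v}\ne B_1)\le C\,q\,r_n .
\]
Moreover, $c\,r_n\le\PP(\hat v\text{ is not the root})\le C\,r_n$.
\end{theo}

Thus no estimator improves on the order in \eqref{eq:KSW} if $\alpha>0$ or $\alpha=\beta$. For all other admissible pairs the optimal error tends to zero for every $q$, even $q=1/2$. For Hoppe trees the root weight is $w$, and the theorem reads
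\[
R^*(n,q)\asymp
\begin{cases}
q\,n^{-(1-\sqrt w)^2}(\log n)^{-1/2},& w>1/4,\ w\ne1,\\
q\,n^{-1/4}\log n,& w=1/4,\\
q\,n^{-w},& w<1/4.
\end{cases}
\]
The two exponents in $r_n$ come from two kinds of error. For $\delta<1$ the lower bound is produced by confusing the root with its first child, when both carry a positive fraction of the tree. For $\delta>1$ it is produced by trees in which the root is a leaf and has another leaf nearby. At $\delta=1$ all the intermediate scales contribute equally.

The majority rule cannot follow the optimal error to zero.

\begin{prop}\label{prop:maj}
For every admissible pair there are $c>0$ and $n_0$ such that $R_{\rm maj}(n,q)\ge cq$ for all $n\ge n_0$ and $q\le1/2$. If $\beta\ge\alpha$, one can take $c=1/2$ and $n_0=2$.
\end{prop}

For $\alpha>0$ the constants in Theorem~\ref{thm:main} must degenerate as $\alpha\downarrow0$ with $\beta\ne0$ fixed. The next result says how fast.

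\begin{theo}\label{thm:positive}
Let $\alpha>0$ and $\beta>-1$. Let $\xi$ have the beta distribution with parameters $1+1/\alpha$ and $(\beta+1)/\alpha$, and put $p=\min\{\PP(\xi<\frac12),\PP(\xi>\frac12)\}$. Then, for all $q\in[0,1]$,
\[
p\,q\le\liminf_{n\to\infty}R^*(n,q)\le\limsup_{n\to\infty}R^*(n,q)\le K(\alpha,\beta)\,p\,q,
\]
where $K$ is an explicit continuous function on $[0,\infty)\times(-1,\infty)$. In particular, for fixed $\beta\ne0$ and $\alpha\downarrow0$, both limits are of order
\[
q\sqrt\alpha\,e^{-I(\beta)/\alpha},\qquad I(\beta)=(\beta+1)\log(\beta+1)-(\beta+2)\log(1+\beta/2)>0 .
\]
\end{theo}

Finally, for $D$-ary trees we can remove the constants altogether.

\begin{theo}\label{thm:Dary}
Let $D_1=D_2=D\ge2$, and put $\rho=D/(D-1)$ and $A(y)=\pi\rho/\cosh(\pi y)$. Then, as $n\to\infty$, uniformly in $q\in(0,1]$,
\[
R^*(n,q)\sim\PP(B_{\hat v}\ne B_1)\sim
n^{-1/(D-1)}\,\frac{D\,\Gamma(\rho)}{2\pi}\int_\RR\frac{e^{A(y)}-e^{(1-2q)A(y)}}{1+4y^2}\,dy .
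\]
\end{theo}

For binary search trees, then, the optimal error is of order $q/n$, while the majority rule errs with probability at least $q/2$ for $q\le1/2$.

The proofs compare two candidate roots by cutting the tree along the path between them. We use random relabelling as in \cite{CX}, and the count of growth orders that underlies rumour centrality \cite{SZ}. The upper bounds start from the classical Bhattacharyya inequality $\min\{x,y\}\le\sqrt{xy}$. To get the logarithmic factors we replace it by an identity involving a positive definite kernel.

Below, $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta)$ and may change from line to line.

\section{Path representation of the likelihood}

Multiply all weights by $w$, and put
\[
\rho=(\beta+1)w,\qquad\sigma=\alpha w,\qquad\lambda=w+\sigma .
\]
The root now starts with weight $w$, any other vertex starts with weight $\rho$, and each child adds $\sigma$ to the weight of its parent. We have
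\[
\rho+\sigma=1,\qquad\lambda+\rho=w+1 .
\]
If $\alpha<0$, then $|\sigma|=1/(D_2-1)$, $\rho=D_2|\sigma|$ and $\lambda=(D_1-1)|\sigma|$.

We also need other initial weights $x>0$ for the root; when $\sigma<0$, we take $x$ to be a multiple of $|\sigma|$. Let $\PP_x^m$ be the law of the shape of the resulting rooted tree with $m$ vertices. Write
\[
[x]_d=\prod_{i=0}^{d-1}(x+i\sigma),\qquad (x)_d=\prod_{i=0}^{d-1}(x+i),\qquad g_x(m)=\frac{(x)_{m-1}}{(m-1)!}.
\]
Then $g_1\equiv1$, and $g_x(m)\sim m^{x-1}/\Gamma(x)$ as $m\to\infty$.

For a tree $t$ with root $o$, let $t_z$ be the subtree formed by $z$ and its descendants, and set
\[
W_x(t)=[x]_{\deg^+(o)}\,W(t),\qquad W(t)=\frac{\prod_{z\ne o}[\rho]_{\deg^+(z)}}{\prod_z|t_z|}.
\]
A rooted tree on $m$ vertices has $m!/\prod_z|t_z|$ orderings in which parents precede their children. Each of them is realised with probability $[x]_{\deg^+(o)}\prod_{z\ne o}[\rho]_{\deg^+(z)}/(x)_{m-1}$. Hence, after a uniform relabelling, the rooted tree equals $t$ with probability $W_x(t)/(x)_{m-1}$.

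Let $(m-1)!\,e_m(d)$ be the sum of $W(t)$ over all rooted trees on $\{1,\dots,m\}$ with root degree $d$. Then
\begin{equation}\label{eq:norm}
\sum_d[x]_d\,e_m(d)=g_x(m),
\end{equation}
which is also true for $x=0$. For $x>0$, the root degree has the law $[x]_de_m(d)/g_x(m)$ under $\PP_x^m$, and the law of the tree given its root degree does not depend on $x$. We put
\[
a_m(d)=[\lambda]_d\,e_m(d),\qquad b_m(d)=[\rho]_d\,e_m(d),\qquad Z_n=\frac w{g_w(n)}\sim\Gamma(w+1)\,n^{1-w}.
\]

For an unrooted tree $t$ on $\{1,\dots,n\}$, write $(t,u)$ for $t$ rooted at $u$. The probability that $t$ is observed and $u$ is the root equals
\[
L(t,u)=W_w(t,u)/(w)_{n-1}.
\]
The vertex $\hat v$ maximises $L(t,\cdot)$; ties are broken by the observed labels. The central quantities of the paper are
\[
\Sigma_k=\sum_t\ \sum_{(u,v):\,\dist(u,v)=k}\min\{L(t,u),L(t,v)\},\qquad k\ge1,
\]
where the pairs are ordered.

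Two vertices at distance $k$ have different colours with probability
\[
\varepsilon_k=\frac{1-(1-2q)^k}2 .
\]
Note that $\varepsilon_1=q$, $\varepsilon_k\le kq$ and $\varepsilon_3=q(3-6q+4q^2)\ge3q/4$.

\begin{lema}\label{lem:reduce}
We have
\begin{equation}\label{eq:upper}
\PP(B_{\hat v}\ne B_1)\le\frac12\sum_k\varepsilon_k\Sigma_k,\qquad
\PP(\hat v\text{ is not the root})\le\frac12\sum_k\Sigma_k .
\end{equation}
If $\kappa_t(u,v)\ge0$ and $\sum_v\kappa_t(u,v)\le1$ whenever $L(t,u)>0$, then
\begin{equation}\label{eq:lower}
R^*(n,q)\ge\frac12\sum_t\sum_{u\ne v}\varepsilon_{\dist(u,v)}
\min\{L(t,u)\kappa_t(u,v),\,L(t,v)\kappa_t(v,u)\}.
\end{equation}
\end{lema}

\begin{proof}
Given $t$ and the root, a colouring $\omega$ with $N$ bichromatic edges has probability $\pi_t(\omega)=\frac12q^N(1-q)^{n-1-N}$. This does not depend on the position of the root. Therefore
\[
\PP(B_{\hat v}\ne B_1)=\sum_t\sum_{u\ne\hat v}\varepsilon_{\dist(u,\hat v)}L(t,u).
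\]
Since $L(t,u)=\min\{L(t,u),L(t,\hat v)\}$, the first bound in \eqref{eq:upper} follows. The second is obtained in the same way.

The Bayes rule gives
\[
R^*(n,q)=\sum_{t,\omega}\pi_t(\omega)\min\Bigl\{\sum_{u:\,\omega_u=1}L(t,u),\sum_{v:\,\omega_v=-1}L(t,v)\Bigr\}.
\]
Each of the two inner sums is at least
\[
\sum_{u:\,\omega_u=1}\ \sum_{v:\,\omega_v=-1}\min\{L(t,u)\kappa_t(u,v),\,L(t,v)\kappa_t(v,u)\}.
\]
Summing over $\omega$ yields \eqref{eq:lower}.
\end{proof}

Let $u=v_0,v_1,\dots,v_k=v$ be a path in $t$. Deleting its edges leaves trees $t_0,\dots,t_k$ rooted at $v_0,\dots,v_k$, which we call the \emph{side trees}. Denote their sizes by $m_0,\dots,m_k$ and put $s_i=m_0+\dots+m_{i-1}$. Then $s=(s_1,\dots,s_k)$ satisfies $0<s_1<\dots<s_k<n$, and sums over $s$ will range over all such vectors. Define
\[
\Phi(s,d,d')=\min\left\{\frac{a_{s_1}(d)\,b_{n-s_k}(d')}{\prod_{i=1}^k(n-s_i)},\ \frac{b_{s_1}(d)\,a_{n-s_k}(d')}{\prod_{i=1}^ks_i}\right\}.
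\]

\begin{lema}\label{lem:path}
For every nonnegative function $F$ of the shapes of the side trees,
\begin{equation}\label{eq:pair}
\sum_t\sum_{\dist(u,v)=k}\min\{L(t,u),L(t,v)\}\,F
=Z_n\rho^{k-1}\sum_{s,d,d'}\Phi(s,d,d')\,\EE_{s,d,d'}[F].
\end{equation}
Under $\EE_{s,d,d'}$ the side trees are independent. For $0<i<k$ the tree $t_i$ has the law $\PP_1^{m_i}$, while $t_0$ and $t_k$ have the laws $\PP_\rho^{m_0}$ and $\PP_\rho^{m_k}$ conditioned on root degrees $d$ and $d'$.

Furthermore, if $s$ refers to the path from the root to $v$, then for $f\ge0$,
\begin{equation}\label{eq:first}
\EE_x^n\sum_{v\text{ at depth }k}f(s,\deg^+(v))
=\frac{x\rho^{k-1}}{g_x(n)}\sum_{s,d}\frac{g_{x+\sigma}(s_1)\,b_{n-s_k}(d)}{\prod_{i=1}^k(n-s_i)}\,f(s,d).
\end{equation}
\end{lema}

\begin{proof}
In $(t,u)$ the subtree of $v_i$ has size $n-s_i$, where $s_0=0$. Each of $v_0,\dots,v_{k-1}$ has one child more than in its side tree. Since $[x]_{d+1}=x[x+\sigma]_d$ and $\rho+\sigma=1$,
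\[
W_x(t,u)=\frac{x\rho^{k-1}}n\cdot\frac{W_{x+\sigma}(t_0)W_\rho(t_k)}{\prod_{i=1}^k(n-s_i)}\prod_{i=0}^km_i\prod_{i=1}^{k-1}W_1(t_i).
\]
The formula for $W_x(t,v)$ is the same, with $t_0$ and $t_k$ interchanged and $n-s_i$ replaced by $s_i$.

A triple $(t,u,v)$ is determined by its sequence of side trees, and the labels can be distributed among these in $n!/\prod_im_i!$ ways. So, in the sum over triples, the $i$th side tree carries the factor $1/(m_i-1)!$, and the common factor is $x\rho^{k-1}(n-1)!/(x)_{n-1}=x\rho^{k-1}/g_x(n)$. By \eqref{eq:norm}, the weights $W_1(t_i)/(m_i-1)!$ form a probability distribution. Grouping the two end trees by their root degrees gives both identities.
\end{proof}

\section{Lower bound for the majority rule}

In this section we prove Proposition~\ref{prop:maj}. Call the colour of the root red and the other colour blue. Let $\Delta(n)$ be the number of red vertices minus the number of blue ones, and let $S(n)$ be the red weight minus the blue weight. As in \cite{AHS,KSW}, the pair $(\Delta,S)$ is a Markov chain. The next parent is red with probability $\frac12\bigl(1+S(n)/(w+n-1)\bigr)$. If the parent and the child have signs $\zeta$ and $\zeta'$, with $+1$ for red, then $\Delta$ increases by $\zeta'$ and $S$ by $\sigma\zeta+\rho\zeta'$.

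Put $j=\lceil\max\{\lambda-\rho,0\}\rceil$. Let $E$ be the event that the vertices $2,\dots,j+2$ are blue and that $3,\dots,j+2$ are descendants of $2$. Then
\[
\PP(E)=q(1-q)^j\frac{(\rho)_j}{(w+1)_j}.
\]
On $E$ we have $\Delta(j+2)=-j\le0$ and $S(j+2)=\lambda-\rho-j\le0$.

Condition on $E$, and start a second chain $(\Delta',S')$ at time $j+2$ from the same tree with its colours reversed. We couple the chains so that $\Delta\le\Delta'$ and $S\le S'$ at all times. If $S=S'$, both make the same move. If $S<S'$, choose the signs of the parents in increasing order. Since $q\le1/2$, the signs of the children can be chosen in increasing order as well. This preserves both inequalities if $\sigma\ge0$. If $\sigma<0$, the difference $S'-S$ falls by at most $2|\sigma|$. But it is a positive multiple of $2|\sigma|$, so it stays nonnegative.

Given $E$, the variable $\Delta'(n)$ has the law of $-\Delta(n)$. Hence
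\[
\PP(\Delta(n)<0\mid E)\ge\PP(\Delta(n)>0\mid E),
\]
and $R_{\rm maj}(n,q)\ge\PP(E)/2$ for $n\ge j+2$. Finally, $j=0$ when $\beta\ge\alpha$, because $\lambda-\rho=w(\alpha-\beta)$. \qed

\section{Asymptotic properties of $\Sigma_k$}

For finite measures $\mu,\nu$ on $\RR$ put
\[
\langle\mu,\nu\rangle=\iint e^{-|y-y'|/2}\mu(dy)\nu(dy'),\qquad\|\mu\|^2=\langle\mu,\mu\rangle,
\]
and for any measure let $Q(\mu)=\sup_y\mu([y,y+1])$. The form is translation invariant. It is positive semidefinite, because
\begin{equation}\label{eq:fourier}
e^{-|y|/2}=\frac2\pi\int_\RR\frac{e^{iy\tau}}{1+4\tau^2}\,d\tau .
\end{equation}
The \emph{ratio measure} of a finite family of pairs $(x_i,y_i)\in[0,\infty)^2$ puts the mass $\sqrt{x_iy_i}$ at the point $\log(x_i/y_i)$, for each $i$ with $x_iy_i>0$.

\begin{lema}\label{lem:kernel}
Let $\mu$ and $\nu$ be the ratio measures of $(x_i,y_i)$ and $(x'_j,y'_j)$. Then $\sum_{i,j}\min\{x_iy_j',y_ix_j'\}=\langle\mu,\nu\rangle$, and for all $A,A'>0$,
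\[
\sum_{i,j}\min\Bigl\{\frac{x_iy_j'}A,\frac{y_ix_j'}{A'}\Bigr\}\le\frac{\|\mu\|\,\|\nu\|}{\sqrt{AA'}}.
\]
Furthermore,
\[
\|\mu\|\le\mu(\RR),\qquad\|\mu\|^2\le6\,\mu(\RR)\,Q(\mu).
\]
If $\mu$ is supported in an interval of length $l$, then $\|\mu\|^2\ge\mu(\RR)^2/(2l+2)$.
\end{lema}

\begin{proof}
We have $\min\{x,y\}=\sqrt{xy}\,e^{-|\log(x/y)|/2}$. So the sum containing $A$ and $A'$ equals $\langle\tilde\mu,\nu\rangle/\sqrt{AA'}$, where $\tilde\mu$ is $\mu$ shifted by $\log(A'/A)$. This gives the identity and, by the Cauchy--Schwarz inequality, the first bound.

The kernel is at most $1$, and $\int e^{-|y-y'|/2}\mu(dy')\le2Q(\mu)\sum_{j\ge0}e^{-j/2}\le6Q(\mu)$. This proves the next two bounds. For the last one, cover the support by at most $l+1$ disjoint unit intervals $I_j$. Then $\|\mu\|^2\ge e^{-1/2}\sum_j\mu(I_j)^2$, and we apply the Cauchy--Schwarz inequality again.
\end{proof}

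Let $\nu_m$ be the ratio measure of the pairs $(a_m(d),b_m(d))$, $d\ge0$, and let $h_m=\nu_m(\RR)$. Let $\mu_n$ be the ratio measure of the pairs
\[
\Bigl(\frac{a_m(d)}{n-m},\frac{b_m(d)}m\Bigr),\qquad0<m<n,\quad d\ge0 .
\]
Thus $\mu_n$ is the sum over $m$ of the measures $\nu_m/\sqrt{m(n-m)}$, each shifted by $\log(m/(n-m))$.

\begin{lema}\label{lem:Sigma}
We have
\[
\Sigma_1\le Z_n\sum_{m=1}^{n-1}\frac{\|\nu_m\|\,\|\nu_{n-m}\|}{\sqrt{m(n-m)}},\qquad
\Sigma_k\le Z_n\,\rho^{k-1}\frac{\pi^{k-2}}{(k-2)!}\,\|\mu_n\|^2\quad(k\ge2).
\]
\end{lema}

\begin{proof}
Take $F=1$ in \eqref{eq:pair}. For $k=1$, apply Lemma~\ref{lem:kernel} for each value $m$ of $s_1$.

For $k\ge2$, fix $s_2,\dots,s_{k-1}$, and let $A$ and $A'$ be the products of $n-s_i$ and of $s_i$ over $2\le i\le k-1$. With $m=s_1$ and $m'=n-s_k$,
\[
\Phi(s,d,d')=\min\Bigl\{\frac1A\cdot\frac{a_m(d)}{n-m}\cdot\frac{b_{m'}(d')}{m'},\ \frac1{A'}\cdot\frac{b_m(d)}m\cdot\frac{a_{m'}(d')}{n-m'}\Bigr\}.
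\]
The sum of these terms over all $0<m,m'<n$ and all $d,d'$ is at most $\|\mu_n\|^2/\sqrt{AA'}$. By convexity,
\begin{equation}\label{eq:pi}
\sum_{j=1}^{n-1}\frac1{\sqrt{j(n-j)}}\le\int_0^n\frac{dy}{\sqrt{y(n-y)}}=\pi .
\end{equation}
So the sum of $1/\sqrt{AA'}$ over $s_2<\dots<s_{k-1}$ is at most $\pi^{k-2}/(k-2)!$.
\end{proof}

We next estimate $\nu_m$. Put
\[
\eta=\frac{w(1-\delta)}2 .
\]

\begin{lema}\label{lem:degrees}
For every admissible pair, $h_m\le Cm^{\eta-1/2}$. Moreover:
\begin{enumerate}
\item[(i)] Let $\alpha=0$ and $\theta=\sqrt w$. Let $N_m$ be the sum of the first $m-1$ terms of a sequence of independent Bernoulli variables with means $\theta/(\theta+i-1)$, $i\ge1$. Then
\[
h_m=g_\theta(m)\asymp m^{\eta-1/2},\qquad\sqrt{a_m(d)b_m(d)}=h_m\,\PP(N_m=d).
\]
If $w\ne1$, then $Q(\nu_m)\le Ch_m(\log(m+1))^{-1/2}$.
\item[(ii)] Let $\alpha<0$. All the measures $\nu_m$ are supported in one finite set. For fixed $d\ge1$, the root degree under $\PP^m_{d|\sigma|}$ equals $d$ with probability tending to $1$. If $\delta\le1$, then $j=\min\{D_1-1,D_2\}$ is positive and $a_m(j)\asymp b_m(j)\asymp m^{\eta-1/2}$ as $m\to\infty$.
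\end{enumerate}
\end{lema}

\begin{proof}
If $\alpha>0$, then $h_m\le\sqrt{g_\lambda(m)g_\rho(m)}\le Cm^{(w-1)/2}$, as required.

If $\alpha=0$, then $\lambda=w$, $\rho=1$, $[x]_d=x^d$ and $\eta=\theta-1/2$. Hence $\sqrt{a_m(d)b_m(d)}=\theta^de_m(d)$. The formulas in (i) follow from \eqref{eq:norm}, since $N_m$ is the root degree under $\PP_\theta^m$. The mean and the variance $V_m$ of $N_m$ are both $\theta\log m+O(1)$. Fourier inversion gives
\[
\max_d\PP(N_m=d)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-V_m(1-\cos\tau)}\,d\tau\le\frac C{\sqrt{\log(m+1)}}.
\]
The atoms of $\nu_m$ lie at the points $d\log w$, so the bound on $Q(\nu_m)$ follows.

Let $\alpha<0$. Fix $d\ge1$ and take $x=d|\sigma|$ in \eqref{eq:norm}. The terms are nonnegative, $[x]_d>0$, and $[x]_i=0$ for $i>d$. Therefore $e_m(d)\le Cm^{d|\sigma|-1}$ for each fixed $d\ge1$, while $e_m(0)=0$ for $m\ge2$. It follows that the terms with $i<d$ are negligible, that is, $[x]_de_m(d)\sim g_x(m)$.

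The product $a_m(d)b_m(d)$ vanishes for $d>j$, and for $d\le j$ the ratio $[\lambda]_d/[\rho]_d$ does not depend on $m$. Finally, $w\delta=|D_2+1-D_1|\,|\sigma|$ gives $\eta=j|\sigma|-1/2$. All the remaining claims follow.
\end{proof}

The critical case needs one more estimate.

\begin{lema}\label{lem:critical}
If $\delta=1$, then $Q(\mu_n)\le Cn^{-1/2}$.
\end{lema}

\begin{proof}
Here $\eta=0$ and $h_m\le Cm^{-1/2}$. The terms of $\mu_n$ with $m>n/2$ have total mass at most $Cn^{-1/2}$. For the other terms, $n-m$ lies between $n/2$ and $n$. So it suffices to prove that $Q(\nu)<\infty$, where $\nu$ is the sum over all $m\ge1$ of the measures $m^{-1/2}\nu_m$, each shifted by $\log m$. The $m$th summand has mass at most $C/m$.

If $\alpha<0$, the $m$th summand is supported within a bounded distance of $\log m$, and $Q(\nu)<\infty$ is immediate.

If $\alpha=0$, then $w=1/4$ and $\theta=1/2$. For a unit interval $I$,
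\[
\nu(I)\le C\,\EE\sum_{m\ge1}\frac{\mathbf 1\{X_m\in I\}}m,\qquad X_m=\log m-N_m\log4 .
\]
The process $X_m$ has independent increments. For $l\le m$, the exponential Markov inequality gives
\[
\PP(X_m-X_l\le1)\le e^{1/4}\Bigl(\frac ml\Bigr)^{-1/4}\prod_{i=l}^{m-1}\Bigl(1+\frac{\sqrt2-1}{2i-1}\Bigr)\le C\Bigl(\frac ml\Bigr)^{-c_0},
\]
where $c_0=(3-2\sqrt2)/4>0$. Conditioning on the time $l$ of the first visit to $I$, we obtain
\[
\nu(I)\le C\sup_l\sum_{m\ge l}\frac1m\Bigl(\frac ml\Bigr)^{-c_0}<\infty .\qedhere
\]
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\subsection*{Upper bounds}
By \eqref{eq:upper}, Lemma~\ref{lem:Sigma} and $\varepsilon_k\le kq$, it suffices to show that
\begin{equation}\label{eq:goal}
\Sigma_1+Z_n\|\mu_n\|^2\le Cr_n .
\end{equation}
Put $G_n=\sum_{m\le n}m^{\eta-1}$. Use $\|\nu_m\|\le h_m\le Cm^{\eta-1/2}$ and split the sums over $m$ at $n/2$. This gives
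\begin{equation}\label{eq:crude}
\Sigma_1\le Cn^{\eta-w}G_n,\qquad\mu_n(\RR)\le Cn^{-1/2}G_n,\qquad Z_n\|\mu_n\|^2\le Cn^{-w}G_n^2 .
\end{equation}
If $\delta>1$, then $\eta<0$ and $G_n\le C$. If $\delta<1$, then $G_n\le Cn^\eta$ and $2\eta-w=-w\delta$. So \eqref{eq:goal} holds whenever $\ell_n=1$.

If $\delta=1$, then $\eta=0$ and $G_n\le C\log n$. The bound on $\Sigma_1$ in \eqref{eq:crude} is sufficient. By Lemmas~\ref{lem:kernel} and~\ref{lem:critical},
\[
Z_n\|\mu_n\|^2\le6Z_n\,\mu_n(\RR)\,Q(\mu_n)\le Cn^{-w}\log n .
\]

If $\alpha=0$ and $0<\delta<1$, Lemmas~\ref{lem:kernel} and~\ref{lem:degrees} give
\[
\|\nu_m\|\le Cm^{\eta-1/2}(\log(m+1))^{-1/4}.
\]
We use this in Lemma~\ref{lem:Sigma}, together with the triangle inequality
\begin{equation}\label{eq:triangle}
\|\mu_n\|\le\sum_{m=1}^{n-1}\frac{\|\nu_m\|}{\sqrt{m(n-m)}}.
\end{equation}
Since $\eta>0$, the terms in which $m$ or $n-m$ is below $\sqrt n$ are smaller than the bounds in \eqref{eq:crude} by a power of $n$. In the other terms each logarithm is of order $\log n$. Hence both bounds improve by the factor $(\log n)^{-1/2}$, and \eqref{eq:goal} is proved.

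\subsection*{Lower bounds}
The choice $\kappa_t=1/n$ in \eqref{eq:lower} gives $R^*(n,q)\ge3q\Sigma_3/(8n)$. We have $\Sigma_3>0$ for $n\ge4$, since $a_1(0)=b_1(0)=1$. It therefore suffices to consider large $n$. The lower bound for finding the root will follow as well, since the probability that $\hat v$ is not the root is at least $R^*(n,1)$.

\medskip\noindent\emph{The case $\delta<1$.}
For a neighbour $v$ of $u$, let $\kappa_t(u,v)$ be the size of the subtree of $v$ in $(t,u)$, divided by $n-1$. Put $\kappa_t(u,v)=0$ for other pairs. These sizes cancel the denominators in $\Phi$, and the computation in Lemma~\ref{lem:path} turns \eqref{eq:lower} into
\begin{equation}\label{eq:pn}
R^*(n,q)\ge q\,p_n,\qquad
p_n=\frac{Z_n}{2(n-1)}\sum_{m,d,d'}\min\{a_m(d)b_{n-m}(d'),\,b_m(d)a_{n-m}(d')\}.
\end{equation}

Suppose first that $\alpha>0$ or $\alpha=\beta$. Delete the edge $\{1,2\}$ from $T_n$. Let $M_n$ be the size of the component of $1$, and let $X_n$ and $Y_n$ be the remaining degrees of $1$ and $2$. The weights of the two components form a P\'olya urn started from $(\lambda,\rho)$. Given $M_n=m$, the components are independent, with laws $\PP_\lambda^m$ and $\PP_\rho^{n-m}$. Hence
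\[
\PP(M_n=m,\,X_n=d,\,Y_n=d')=\frac{a_m(d)b_{n-m}(d')}{g_{w+1}(n-1)}=\frac{Z_n}{n-1}\,a_m(d)b_{n-m}(d').
\]
If $\alpha=\beta$, then $a_m=b_m$ and $p_n=1/2$.

Let $\alpha>0$ and $\lambda\ge\rho$. Then $[\lambda]_d/[\rho]_d$ is nondecreasing in $d$, so the first entry of the minimum in \eqref{eq:pn} is the smaller one when $d\le d'$. The sum is symmetric under $(m,d)\leftrightarrow(n-m,d')$, and therefore
\[
p_n=\PP(X_n<Y_n)+\tfrac12\PP(X_n=Y_n).
\]
By the conditional Borel--Cantelli lemma, $X_n+Y_n\to\infty$ almost surely. Observed at its jump times, $(X_n,Y_n)$ is a P\'olya urn with initial weights $\lambda/\sigma$ and $\rho/\sigma$. So $X_n/(X_n+Y_n)$ converges to the variable $\xi$ of Theorem~\ref{thm:positive}. If $\lambda<\rho$, the same argument applies with $X_n$ and $Y_n$ interchanged in the formula for $p_n$. In both cases
\begin{equation}\label{eq:plim}
p_n\to p>0 .
\end{equation}

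Suppose now that $\alpha\le0$ and $0<\delta<1$. Keep in \eqref{eq:pn} only the terms with $d=d'$ and $n/3\le m\le n/2$. If $\alpha<0$, the term with $d=j$ from Lemma~\ref{lem:degrees}(ii) is at least $cn^{2\eta-1}$.

If $\alpha=0$, the sum over $d$ equals
\[
h_mh_{n-m}\sum_d\PP(N_m=d)\,\PP(N_{n-m}=d).
\]
We have $\PP(N_{n-m}=d)\ge c\,\PP(N_m=d)$, because $N_{n-m}-N_m$ is independent of $N_m$ and vanishes with probability at least $c$. By Chebyshev's inequality, a set of $C\sqrt{\log n}$ integers carries half of the law of $N_m$. Hence $\sum_d\PP(N_m=d)^2\ge c(\log n)^{-1/2}$.

In both cases $p_n\ge c\,n^{-w}\cdot n\cdot n^{2\eta-1}\ell_n=c\,r_n$.

\medskip\noindent\emph{The case $\delta\ge1$.}
Here $\alpha\le0$, and we use pairs at distance $3$. The \emph{type} of a vertex in a rooted tree is the pair (size of its subtree, number of its children). We choose a set $\mathcal G$ of types as follows:
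\[
\mathcal G=\begin{cases}
\{(1,0)\},&\delta>1,\\
\{(m,j):\sqrt n\le m\le n/4\},&\delta=1,\ \alpha<0,\\
\{(m,d):\sqrt n\le m\le n/4,\ d\le\frac23\log m\},&\delta=1,\ \alpha=0.
\end{cases}
\]
Let $\nu_{\mathcal G}$ be the ratio measure of the pairs $(a_m(d),b_m(d)/m)$ with $(m,d)\in\mathcal G$. We claim that
\begin{equation}\label{eq:G}
R^*(n,q)\ge c\,q\,n^{-w}\|\nu_{\mathcal G}\|^2 .
\end{equation}

Put $\kappa_t(u,v)=0$ unless $\dist(u,v)=3$. If $\alpha<0$, take $\kappa_t(u,v)=1/(D_1D_2^2)$ at distance $3$. This is allowed, because a tree of positive probability has at most $D_1D_2^2$ vertices at depth $3$.

If $\alpha=0$, consider the path $u,v_1,v_2,v$ in $(t,u)$. Take $\kappa_t(u,v)=(n-s_2)/n$ if $v$ is the only child of $v_2$ whose type is in $\mathcal G$, and $\kappa_t(u,v)=0$ otherwise. This is allowed, because the subtrees of the vertices at depth $2$ are disjoint.

Keep only the configurations in which $n/3\le s_2\le2n/3$ and the roots of $t_0$ and $t_3$ have types in $\mathcal G$ within these side trees. Then $t_1$ and $t_2$ have at least $n/12$ vertices each. If $\alpha=0$, we require in addition that neither the root of $t_1$ nor the root of $t_2$ has a child, within its side tree, whose type is in $\mathcal G$. In all the configurations kept, $\kappa_t(u,v)$ and $\kappa_t(v,u)$ are at least $c$.

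The additional requirement has probability at least $c$ under $\EE_{s,d,d'}$. Indeed, for $\alpha=0$ the trees $t_1$ and $t_2$ are independent uniform recursive trees. In such a tree of size $M$, the subtree sizes of the children of the root are distributed as the cycle lengths of a uniform permutation of $M-1$ elements. So for $M\ge3$ no child is a leaf with probability at least $1/3$, which settles the case $\delta>1$. For $\delta=1$, formulas \eqref{eq:first} and \eqref{eq:norm} bound the expected number of children with type in $\mathcal G$ by
\[
\sum_{(m,d)\in\mathcal G}\frac{e_m(d)}m\le\sum_{m\ge\sqrt n}\frac{2^{\frac23\log m}}m\sum_d2^{-d}e_m(d)\le C\sum_{m\ge\sqrt n}m^{\frac23\log2-\frac32}.
\]
This tends to zero, since $\frac23\log2<\frac12$.

With $m=s_1$ and $m'=n-s_3$ we have
\[
\Phi(s,d,d')\ge\frac1{n^2}\min\Bigl\{a_m(d)\frac{b_{m'}(d')}{m'},\ \frac{b_m(d)}m\,a_{m'}(d')\Bigr\}.
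\]
By Lemma~\ref{lem:kernel}, the sum of the minima over $(m,d),(m',d')\in\mathcal G$ is $\|\nu_{\mathcal G}\|^2$. There are at least $n/4$ values of $s_2$. Now \eqref{eq:G} follows from \eqref{eq:lower}, \eqref{eq:pair}, $\varepsilon_3\ge3q/4$ and $Z_n\ge cn^{1-w}$.

If $\delta>1$, then $\|\nu_{\mathcal G}\|=1$ and we are done. If $\delta=1$, then Lemma~\ref{lem:degrees} gives
\[
\nu_{\mathcal G}(\RR)\ge c\sum_{\sqrt n\le m\le n/4}\frac1m\ge c\log n .
\]
For $\alpha=0$ we used here that $\theta=1/2$, so that $\PP(N_m\le\frac23\log m)\to1$. The support of $\nu_{\mathcal G}$ lies in an interval of length $C\log n$. The last bound of Lemma~\ref{lem:kernel} yields $\|\nu_{\mathcal G}\|^2\ge c\log n$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The linear constant for $\alpha>0$}

In this section we prove Theorem~\ref{thm:positive}. The lower bound follows from \eqref{eq:pn} and \eqref{eq:plim}.

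Here $0<\sigma<1$. Under $\PP_x^m$ the root degree is the number of tables occupied by $m-1$ customers in the Chinese restaurant process with parameters $(\sigma,x)$. By \cite[Theorem~3.8]{Pit}, this number divided by $m^\sigma$ converges almost surely to a positive random variable with a density.

Assume that $\lambda\ge\rho$. Let $K_m$ and $K'_m$ be independent root degrees under $\PP_\lambda^m$ and $\PP_\rho^m$. By the result just quoted, $p'_m=\PP(K_m\le K_m')$ converges to a limit $p'$. Since $[\lambda]_d/[\rho]_d$ is nondecreasing,
\[
\|\nu_m\|^2\le2\sum_{d\le d'}a_m(d)b_m(d')=2g_\lambda(m)g_\rho(m)\,p_m'
=\frac{2p'+o(1)}{\Gamma(\lambda)\Gamma(\rho)}\,m^{w-1}.
\]
Insert this into Lemma~\ref{lem:Sigma} and \eqref{eq:triangle}. The sums over $m$ are Riemann sums for beta integrals, and $\Gamma(w+1)=\Gamma(\lambda+\rho)$. Writing $\Be$ for the beta function, we get
\[
\limsup_{n\to\infty}\frac12\sum_kk\,\Sigma_k\le p'K_0,\qquad
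K_0=\frac{\Be(\frac w2,\frac w2)+\rho(2+\pi\rho)e^{\pi\rho}\,\Be(\frac w2,\frac12)^2}{\Be(\lambda,\rho)}.
\]

It remains to compare $p'$ with $p$. Recall $M_n$, $X_n$ and $Y_n$ from Section~\ref{sec:proof}. The ratio $M_n/n$ converges to a beta variable $U$ with parameters $\lambda$ and $\rho$. Root degrees grow with the size of the tree, so $\PP(X_n\le Y_n\mid M_n=m)\ge p_m'$ for $m\le n/2$. Letting $n\to\infty$ gives $p\ge p'\,\PP(U<1/2)$.

If $\lambda<\rho$, put $p_m'=\PP(K_m\ge K_m')$ and use $m\ge n/2$ instead. This gives $p\ge p'\,\PP(U>1/2)$. By \eqref{eq:upper}, the upper bound of the theorem holds with
\[
K(\alpha,\beta)=\frac{K_0}{\min\{\PP(U<\frac12),\PP(U>\frac12)\}}.
\]
This function is continuous on $[0,\infty)\times(-1,\infty)$, where $w$, $\lambda$ and $\rho$ are continuous and positive.

Finally, the density of $\xi$ is proportional to $e^{f(y)/\alpha}/(1-y)$, where $f(y)=\log y+(\beta+1)\log(1-y)$. The function $f$ is strictly concave and has its maximum at $y_0=1/(\beta+2)$. For $\beta\ne0$ we have $y_0\ne1/2$. By Laplace's method, the integral over $(0,1)$ is of order $\sqrt\alpha\,e^{f(y_0)/\alpha}$. The integral over the half of $(0,1)$ that does not contain $y_0$ is of order $\alpha\,e^{f(1/2)/\alpha}$. Since $f(y_0)-f(1/2)=I(\beta)$, we obtain $p\asymp\sqrt\alpha\,e^{-I(\beta)/\alpha}$. \qed

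\section{Exact asymptotics for $D$-ary trees}

We now prove Theorem~\ref{thm:Dary}. Here $w=\rho=D/(D-1)$, $\sigma=-1/(D-1)$ and $\lambda=1$. Thus $a_m$ is the law of the root degree under $\PP_1^m$. It is supported on $\{0,\dots,D-1\}$, and $a_m(D-1)\to1$ by Lemma~\ref{lem:degrees}(ii). Moreover,
\begin{equation}\label{eq:ab}
b_m(d)=\frac D{D-d}\,a_m(d),\qquad0\le d\le D-1 .
\end{equation}
Put $\phi(s)=\min\{\prod_i(n-s_i)^{-1},\prod_is_i^{-1}\}$. Then
\begin{equation}\label{eq:phi}
\sum_{d,d'}\Phi(s,d,d')\le D\phi(s),\qquad
\Phi(s,D-1,D-1)=D\phi(s)\,a_{s_1}(D-1)\,a_{n-s_k}(D-1).
\end{equation}

We have $\phi(s)\le\prod_i(s_i(n-s_i))^{-1/2}$, so $\sum_s\phi(s)\le\pi^k/k!$ by \eqref{eq:pi}. The same estimate shows that the vectors with $s_1<\epsilon n$ or $s_k>(1-\epsilon)n$ contribute $O(\sqrt\epsilon)$. The rest is a Riemann sum, and therefore
\[
\sum_s\phi(s)\to J_k=\frac1{k!}\int_{(0,1)^k}\min\Bigl\{\prod_i\frac1{1-x_i},\prod_i\frac1{x_i}\Bigr\}\,dx .
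\]
Write the minimum by means of \eqref{eq:fourier}, and use $\int_0^1x^{-1/2+iy}(1-x)^{-1/2-iy}dx=\pi/\cosh(\pi y)$. This gives
\[
J_k=\frac2{\pi\,k!}\int_\RR\Bigl(\frac\pi{\cosh(\pi y)}\Bigr)^k\frac{dy}{1+4y^2}.
\]

Put $\Lambda_k=D\,\Gamma(\rho)\rho^kJ_k$. Then $\frac12\sum_k\varepsilon_k\Lambda_k$ is the coefficient of $n^{-1/(D-1)}$ in the theorem. By \eqref{eq:pair} and \eqref{eq:phi},
\[
\limsup_{n\to\infty}n^{1/(D-1)}\Sigma_k\le\Lambda_k,\qquad n^{1/(D-1)}\Sigma_k\le\frac{C(\pi\rho)^k}{k!}.
\]
The asymptotic upper bound now follows from \eqref{eq:upper}. It is uniform in $q$, since $\varepsilon_k\le kq$ and $\sum_k\varepsilon_k\Lambda_k\ge q\Lambda_1$.

For the lower bound, call $\{u,v\}$ a \emph{leading pair} if $L(t,z)<\min\{L(t,u),L(t,v)\}$ for all other vertices $z$. A tree has at most one leading pair, so we may take its indicator as $\kappa_t$ in \eqref{eq:lower}.

\begin{lema}\label{lem:leading}
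Fix $k\ge1$ and $\epsilon\in(0,1)$. Under $\EE_{s,D-1,D-1}$, the probability that $\{u,v\}$ is a leading pair tends to $1$ as $n\to\infty$, uniformly over all $s$ for which $m_0,\dots,m_k\ge\epsilon n$.
\end{lema}

\begin{proof}
The law in question is that of independent side trees with laws $\PP_1^{m_i}$, conditioned on an event of probability tending to $1$. We may therefore work with the unconditioned trees. With probability tending to $1$, all their roots have $D-1$ children. Then $u$ and $v$ have degree $D$ in $t$, and the other vertices of the path have degree $D+1$.

Let $H(z)$ be the reciprocal of the product of all subtree sizes in $(t,z)$. Since $w=\rho$, the likelihood $L(t,z)$ is proportional, as a function of $z$, to
\[
(D+1-\deg z)\,H(z).
\]
In particular, it vanishes at the inner vertices of the path. Moving $z$ across an edge, into a part of $t$ with $j$ vertices, multiplies $H$ by $j/(n-j)$. Hence $H(v_i)\le\epsilon^{-k}\min\{H(u),H(v)\}$ for every $i$.

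Let $z$ be a vertex at depth $l\ge1$ in $t_i$. Let $j_1,\dots,j_l$ be the subtree sizes along the path from $v_i$ to $z$, with $v_i$ excluded. Each of them is at most $(1-\epsilon)n$, so
\[
\frac{L(t,z)}{\min\{L(t,u),L(t,v)\}}\le\epsilon^{-k}\,(D-\deg^+(z))\,\frac{j_1\cdots j_l}{(\epsilon n)^l}.
\]
Sum the right-hand side over $z$ and apply \eqref{eq:first} to $t_i$, with $x=1$. The product $j_1\cdots j_l$ cancels the denominator there, and $\sum_d(D-d)b_m(d)=D$ by \eqref{eq:ab}. So the expectation of the sum is at most
\[
\epsilon^{-k}D\sum_{l\ge1}\frac{\rho^{l-1}}{(\epsilon n)^l}\,\frac{n^{l-1}}{(l-1)!}\sum_{j<n}g_{1+\sigma}(j)=O(n^\sigma).
\]
Since $\sigma<0$, Markov's inequality completes the proof.
\end{proof}

Let $F$ be the indicator that $\{u,v\}$ is a leading pair. By \eqref{eq:phi} and Lemma~\ref{lem:leading}, letting first $n\to\infty$ and then $\epsilon\to0$, the sum in \eqref{eq:pair} is at least $(\Lambda_k-o(1))\,n^{-1/(D-1)}$ for each fixed $k$. This sum does not depend on $q$. Now \eqref{eq:lower} gives, uniformly in $q\in(0,1]$,
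\[
R^*(n,q)\ge(1-o(1))\,n^{-1/(D-1)}\,\frac12\sum_k\varepsilon_k\Lambda_k ,
\]
which matches the upper bound. \qed

\end{document}
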